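\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp Convergence Rates for the Majorize-Minimize Memory Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Majorize-Minimize (MM) memory gradient algorithm, or 3MG, is reported to be the most efficient MM subspace method for penalized least squares. Yet its known convergence rates are those of gradient descent. We determine what the memory direction is worth. Let $L$ bound the quadratic term, let $\beta$ bound the curvature of the penalty and of its majorants, and let $\kappa=L/\mu$, where $\mu$ is a strong convexity or Polyak--\L ojasiewicz constant. With $J$ MM sub-iterations and periodic restarts, 3MG gains one digit of accuracy every
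\[
O\big(\sqrt{\kappa}+\kappa\,(\beta/L)^{J/(2J+2)}\big)
\]
iterations, from any starting point. Matching examples show that this order is exact for every finite $J$. When $\beta=\mu$, the complexity is $\kappa^{3/4}$ with one sub-iteration, $\kappa^{2/3}$ with two, and $\sqrt\kappa$ with an exact plane search. We also treat the unrestarted and online versions of the algorithm.
\end{abstract}

{\small\emph{Keywords}: majorization-minimization, memory gradient, conjugate gradient, subspace methods, acceleration, worst-case complexity, online optimization.}

\section{Introduction}

The Majorize-Minimize (MM) subspace algorithm \cite{CIM} replaces the cost function by a quadratic majorant, which it minimizes along a few directions. The usual choice is the plane of Miele and Cantrell \cite{MC}, generated by the gradient and the last step. It gives the MM memory gradient (3MG) algorithm \cite{CIM,CJPT}. Chouzenoux and Pesquet \cite{CP} asked how the subspace affects the convergence rate on penalized quadratic functions. They located the one-step decay between that of a gradient step and that of a full-space step. The resulting guarantee is the same with or without memory, and it grows at least linearly with the condition number $\kappa$. However, on a quadratic function with an exact majorant, 3MG is the conjugate gradient (CG) algorithm \cite{HS}, whose complexity is $\sqrt\kappa$. The question is how much of this gain survives a penalty and an inexact majorant.

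For general smooth strongly convex functions, the known results are negative. Nonlinear CG methods are not accelerated \cite{NY,DFST}. Kuruzov, Dorofeev and Gasnikov \cite{KDG} recently proved that even exact minimization over the memory gradient plane may need $\Omega(\kappa)$ iterations per digit. Accelerated subspace and CG methods exist, but they rely on additional directions or on safeguard steps \cite{NZ,KV,KDG,Tup}. Other positive results concern regions where the function is quadratic \cite{FMVS}, or rounding errors in linear CG \cite{Gr89}. We know of no global bound showing that 3MG improves on the order of gradient descent for nonquadratic penalties.

We prove such a bound, and we show that it is sharp. The memory speeds up the gradient algorithm by the factor
\[
\min\big\{\sqrt\kappa,\ (L/\beta)^{J/(2J+2)}\big\},
\]
where $L/\beta$ compares the curvature of the quadratic term with that of the penalty, and $J$ is the number of MM sub-iterations. This is a result about 3MG itself: on convex problems, Nesterov's method attains $\sqrt\kappa$ for every $\beta\le L$ \cite{Nes}.

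Section \ref{s:algo} presents the problem and the algorithm. Section \ref{s:rate} gives the upper and lower bounds. The main proofs are in the appendices.

\section{MM memory gradient algorithm}\label{s:algo}

\subsection{Optimization problem and majorant function}

We minimize
\begin{equation}\label{e:F}
F\colon\RR^N\to\RR\colon h\mapsto \tfrac12h^\top Rh-r^\top h+\Psi(h),
\end{equation}
using the surrogate functions
\[
\Theta(h',h)=F(h)+\nabla F(h)^\top(h'-h)+\tfrac12(h'-h)^\top\big(R+B(h)\big)(h'-h),
\]
where $R$ and $B(h)$ are symmetric matrices.

\begin{assumption}\label{a:1}
For some $0<\beta\le L$,
\begin{enumerate}
\item $0\prec R\preceq LI$;
\item $\Psi$ is lower bounded and of class $C^2$, and $\|\nabla^2\Psi(h)\|\le\beta$ for every $h$;
\item $0\preceq B(h)\preceq\beta I$ and $F\le\Theta(\cdot,h)$ for every $h$.
\end{enumerate}
\end{assumption}

Linear rates will also require the Polyak--\L ojasiewicz inequality.

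\begin{assumption}\label{a:2}
For some $0<\mu\le L$ and every $h$, $\|\nabla F(h)\|^2\ge2\mu\,(F(h)-\min F)$.
\end{assumption}

We set $\kappa=L/\mu$. The penalty need not be convex. In the setting of \cite{CP}, where $\Psi$ is convex and $\nabla^2\Psi\preceq B\preceq V$, both assumptions hold with $\beta=\|V\|$, $L=\max\{\|R\|,\beta\}$, and $\mu$ the smallest eigenvalue of $R$.

\subsection{Algorithm}

Given $h_0$, write
\[
g_k=-\nabla F(h_k),\qquad d_k=h_{k+1}-h_k,\qquad f_k=F(h_k)-\min F,
\]
and let $\cD_k=\spn\{g_k,d_{k-1}\}$, with $d_{-1}=0$. The 3MG algorithm with $J\ge1$ sub-iterations \cite{CIM,CJPT} is
\begin{equation}\label{e:3MG}
h_k^0=h_k,\qquad h_k^{i}=\operatorname*{argmin}_{h\in h_k+\cD_k}\Theta(h,h_k^{i-1})\quad(1\le i\le J),\qquad h_{k+1}=h_k^J.
\end{equation}
An iteration needs one product with $R$, whatever the value of $J$. By $J=\infty$ we mean the method of \cite{MC}, in which $h_{k+1}$ minimizes $F$ over $h_k+\cD_k$. A \emph{restart} at iteration $k$ replaces $\cD_k$ by $\spn\{g_k\}$. The algorithm has \emph{period} $T$ if it restarts at the multiples of $T$, and $T=\infty$ means no restart.

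The analysis in \cite{CP} concerns $J=1$ and adds $h_k$ to the search directions, which serves there to bound the online iterates. We study the original plane throughout.

\section{Convergence rate analysis}\label{s:rate}

The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. In particular, these do not depend on $N$ or $J$. The rates are expressed through
\begin{equation}\label{e:lambda}
\lambda=L^{\frac1{J+1}}\beta^{\frac J{J+1}},\qquad
\Lambda_k=\frac L{k^2}+\lambda,\qquad
\cN_J=\frac{\sqrt{L(\mu+\lambda)}}{\mu},
\end{equation}
with $\lambda=\beta$ if $J=\infty$. Within a factor $\sqrt2$, $\cN_J$ equals $\sqrt\kappa+\kappa(\beta/L)^{J/(2J+2)}$.

\subsection{Convergence rate results}

Consider a run without restart, and set
\[
\Delta_k=F(h_k)-F(h_{k+1}),\qquad w_k=\|g_k\|^{-2},\qquad S_k=\sum_{j=0}^kw_j,
\]
\[
Y_k=\max_{0\le j\le k}\sqrt{S_j}\,\sum_{i=j}^k\Delta_i,\qquad X_k=Y_k\sqrt{S_k}.
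\]
The sequences $(Y_k)$ and $(X_k)$ are nondecreasing. Linear CG satisfies $d_k=2\Delta_k\sum_{j\le k}w_jg_j$ \cite{HS}. The next lemma shows that this formula remains accurate as long as $\lambda X_k$ is small. It uses no orthogonality between distant gradients, and no comparison with a CG trajectory.

\begin{lemma}\label{l:main}
Suppose that Assumption \ref{a:1} holds and that $g_0,\dots,g_k$ are nonzero. Then
\begin{equation}\label{e:X}
\sum_{j\le k}\Delta_jS_j\le2X_k\qquad\text{and}\qquad X_k\ge\frac{(k+1)^2}{48L}.
\end{equation}
Moreover, there is an absolute constant $c_0\in(0,1/48)$ with the following property. If $\lambda X_k\le c_0$, there are weights $\alpha_0,\dots,\alpha_k$ such that, for every $j\le k$ and with $p_j=\sum_{i\le j}\alpha_ig_i$,
\begin{equation}\label{e:weights}
\alpha_j=\big(1+O(\lambda X_j)\big)w_j,\quad
\|p_j\|^2=\big(1+O(\lambda X_j)\big)S_j,\quad
d_j=\big(1+O(\lambda X_j)\big)2\Delta_jp_j .
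\end{equation}
The three scalar factors lie in $[1/2,2]$.
\end{lemma}
\begin{proof}See Appendix \ref{ap:lemma}.\end{proof}

One gradient step decreases $F$ by a multiple of $\|\nabla F\|^2/L$. Our first theorem shows that $k$ steps of 3MG replace $L$ by $\Lambda_k$.

\begin{theorem}\label{t:upper}
Suppose that Assumption \ref{a:1} holds, let $1\le J\le\infty$, and perform $k\ge1$ iterations without restart.
\begin{enumerate}
\item Some convex combination $\bar h$ of $h_0,\dots,h_{k-1}$ satisfies
\begin{equation}\label{e:dec}
\|\nabla F(\bar h)\|^2\le C\Lambda_k(f_0-f_k),\qquad F(h_0)-F(\bar h)\le C(f_0-f_k).
\end{equation}
\item For every minimizer $\widehat h$ of $F$,
\[
f_k\le C\Big(\frac L{k^2}+\lambda\Big)\max_{j\le k}\|h_j-\widehat h\|^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap:upper}.\end{proof}

\subsection{Batch case}

Let $T_*=\sqrt{L/(\mu+\lambda)}$. The interval $[T_*,2T_*]$ contains one of the integers $1,2,4,\dots$

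\begin{corollary}\label{c:rate}
Under Assumptions \ref{a:1} and \ref{a:2}, 3MG with period $T\in[T_*,2T_*]$ satisfies
\begin{equation}\label{e:rate}
f_{(m+1)T}\le\big(1-cT/\cN_J\big)f_{mT}\qquad\text{for every }m\ge0 .
\end{equation}
Hence, for $\varepsilon\le1/2$, $f_k\le\varepsilon f_0$ after $O(\cN_J\log(1/\varepsilon))$ iterations.
\end{corollary}
\begin{proof}
It suffices to take $m=0$. By \eqref{e:dec} and Assumption \ref{a:2} at $\bar h$,
\[
f_0\le F(h_0)-F(\bar h)+\frac{\|\nabla F(\bar h)\|^2}{2\mu}\le C\,\frac{\mu+\Lambda_T}{\mu}\,(f_0-f_T).
\]
We conclude with $\mu+\Lambda_T\le2(\mu+\lambda)$ and $\mu/(\mu+\lambda)=T_*/\cN_J$.
\end{proof}

\subsection{Lower bounds}

The term $\lambda$ cannot be reduced. In the next theorem, the optimal coefficient of the memory direction vanishes every $n$ iterations, so that the algorithm restarts by itself.

\begin{theorem}\label{t:lower}
For every finite $J$ there is a constant $K_J\ge3$ with the following property. Let $\beta,\mu\in(0,L]$, let $n\le\sqrt\kappa/64$ be a positive integer, and let $M\ge1$. In each of the two cases below, some problem in dimension $2n$ satisfying Assumptions \ref{a:1} and \ref{a:2} and some starting point give
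\begin{equation}\label{e:lower}
f_{mn}\ge\big(1-960\,n^2/\kappa\big)^{2m}f_0>0\qquad(0\le m\le M).
\end{equation}
\begin{enumerate}
\item The algorithm has period $n$. Here $\Psi=0$, $B=0$ and $R\succeq\mu I$.
\item $n\ge K_J\sqrt{L/\lambda}$, and the restarts occur at an arbitrary, possibly empty, set of multiples of $n$. Here $\Psi$ is of class $C^\infty$. If $\beta\le\mu$, one can take $\Psi$ convex and $R\succeq\mu I$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap:lower}.\end{proof}

Fix $J,L,\beta,\mu$. Let $e_k(T)$ be the supremum of $f_k/f_0$ for the algorithm with period $T$, over all dimensions, problems and starting points allowed by Assumptions \ref{a:1} and \ref{a:2}.

\begin{corollary}\label{c:sharp}
Let $J<\infty$ and $\kappa\ge2$. There is a constant $C_J$, depending only on $J$, such that
\[
e_k(T)\ge\exp(-C_Jk/\cN_J)
\]
when $k=T<\infty$, and also when $k\ge\sqrt\kappa$ and $T\in\{1,2,4,\dots\}\cup\{\infty\}$.
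\end{corollary}
\begin{proof}
Let $n_0$ be the smallest power of two above $K_J\sqrt{L/\lambda}$. If $n_0\le\sqrt\kappa/64$, then $\lambda\ge\mu$. Apply Theorem \ref{t:lower} with $n=\min\{T,n_0\}$, noting that $e_T(T)=e_T(\infty)$. Since $k\ge n$ and $f_k\ge f_{n\lceil k/n\rceil}$, we get $e_k(T)\ge\exp(-Ckn/\kappa)$, where $n/\kappa=O(K_J/\cN_J)$.

If $n_0>\sqrt\kappa/64$, then $\cN_J=O(K_J\sqrt\kappa)$. Take $\Psi=0$ and $B=0$, so that $h_k-h_0\in\spn\{g_0,\dots,R^{k-1}g_0\}$. It is classical \cite{NY,Gr79} that, for each $k$, there is a quadratic with spectrum in $[\mu,L]$ on which this inclusion implies $f_k\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}f_0$.
\end{proof}

Thus no period has a better guaranteed rate per cycle than \eqref{e:rate}, up to a constant. With the best period in $\{1,2,4,\dots,\infty\}$, the worst-case number of iterations is $\Theta(\cN_J\log(1/\varepsilon))$ for small $\varepsilon$, with constants depending only on $J$.

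Without restarts, the initial phase described in Theorem \ref{t:upper}(ii) may be followed by a gradient-like rate, however small $\beta$ is. The example below exploits the sensitivity of CG to its first direction, which was observed in \cite{CW,Pow}.

\begin{proposition}\label{p:norestart}
Let $J=1$, $\kappa\ge16$ and $0<\beta\le L$. There is a problem in dimension $3$ satisfying Assumption \ref{a:1}, with $\Psi$ convex, $R\succeq\mu I$ and $B$ constant, on which an unrestarted run has $f_{k+1}\ge(1-8/\kappa)^2f_k>0$ for every $k\ge1$.
\end{proposition}
\begin{proof}See Appendix \ref{ap:norestart}.\end{proof}

\subsection{Online case}

As in \cite{CP}, suppose now that iteration $k$ uses estimates $R_k\succ0$ and $r_k$ in place of $R$ and $r$, both in the cost function and in its majorant. Set $\eta_k=\|R_k-R\|+\|r_k-r\|$. The error $f_k$ still refers to the true function $F$.

\begin{proposition}\label{p:online}
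Suppose that Assumption \ref{a:1} holds, $\Psi$ is convex, $R\succeq\mu I$, and $\eta_k\to0$. Use a period $T\in[T_*,2T_*]$. There is a problem-dependent constant $K$ such that, for all large $m$,
\[
f_{(m+1)T}\le\big(1-cT/\cN_J\big)f_{mT}+K\max_{mT\le k\le(m+1)T}\eta_k^2 .
\]
\end{proposition}
\begin{proof}See Appendix \ref{ap:online}.\end{proof}

The accelerated contraction is therefore preserved, up to the error in the data. The increments of $(R_k,r_k)$ need not be summable.

\subsection{Discussion on the choice of the subspace}

The gradient subspace needs order $\kappa$ iterations per digit, even on quadratics. For the memory gradient plane, the results above give the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& $\cN_J$ & case $\beta=\mu$ & $\cN_J\asymp\sqrt\kappa$ when\\
\hline
$J=1$ & $\sqrt\kappa+\kappa(\beta/L)^{1/4}$ & $\kappa^{3/4}$ & $\beta\lesssim\mu/\kappa$\\
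$J=2$ & $\sqrt\kappa+\kappa(\beta/L)^{1/3}$ & $\kappa^{2/3}$ & $\beta\lesssim\mu/\sqrt\kappa$\\
$J\ge\log_2(L/\beta)$ & $\sqrt\kappa+\kappa(\beta/L)^{1/2}$ & $\kappa^{1/2}$ & $\beta\lesssim\mu$\\
\hline
\end{tabular}
\end{center}
For a convex penalty with $\beta=\mu$ and $R\succeq\mu I$, the curvature of the majorant is within a factor two of the Hessian. Even then, a single MM step loses a power of $\kappa$ with respect to the exact plane search. The reason is that an inexact step leaves a small error along $d_k$. When a long step is followed by a very short one, correcting this error can cancel all the momentum carried by the short step.

Locally, only the gap between the majorant and the Hessian matters. Indeed, the proof of Theorem \ref{t:upper}(i) uses the curvature bounds only on the convex hull of the sub-iterates. If $F$ is strongly convex and $B$ is continuous, we may replace $R$ by $\nabla^2F(\widehat h)-\epsilon I$ near $\widehat h$, for a small $\epsilon>0$. Corollary \ref{c:rate} then holds for large $m$ with any $\beta\in\big(\|B(\widehat h)-\nabla^2\Psi(\widehat h)\|,L\big]$.

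\section{Conclusion}

We have found the worst-case order of the restarted 3MG algorithm on penalized quadratic problems, for every fixed number of sub-iterations. One memory direction gives a polynomial gain when the quadratic term dominates the curvature, and the exponent is set by the accuracy of the MM step. Our lower bounds do not cover convex penalties with $\beta\gg\mu$, the exact plane search with $\beta\gg\mu$, or arbitrary restart schedules. The effect of adding $h_k$ to the subspace also remains to be studied.

\appendix

\section{Proof of Lemma \ref{l:main}}\label{ap:lemma}

Set $\nu=\lambda^2/L$, so that $\nu\le\beta\le\lambda$. For use in Appendix \ref{ap:online}, we allow iteration $j$ to have its own function $F_j$ and majorant, satisfying Assumption \ref{a:1} with a common matrix $R$. We then put $g_j=-\nabla F_j(h_j)$ and $\Delta_j=F_j(h_j)-F_j(h_{j+1})$, and we require
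\begin{equation}\label{e:drift}
\|\nabla F_{j+1}(h_{j+1})-\nabla F_j(h_{j+1})\|\le\nu\|d_j\|\qquad(j\le k).
\end{equation}
Let $|z|^2=z^\top(R+\beta I)z\le2L\|z\|^2$. The decrease $\Delta_j$ is at least that of the first surrogate over $h_j+\cD_j$. Hence
\begin{equation}\label{e:basic}
(g_j^\top z)^2\le2\Delta_j|z|^2\quad(z\in\cD_j),\qquad\text{and in particular}\quad\|g_j\|^2\le4L\Delta_j .
\end{equation}
Assumption \ref{a:1}(ii) and \eqref{e:drift} also give
\begin{equation}\label{e:secant}
\|g_j-g_{j+1}-Rd_j\|\le2\beta\|d_j\|.
\end{equation}

\subsection{Growth of $X_k$}

Let $S_{-1}=0$. For $a>1/2$, summation by parts yields
\[
\sum_{j\le k}\Delta_jS_j^a\le Y_k\sum_{j\le k}\frac{S_j^a-S_{j-1}^a}{\sqrt{S_j}}
\le Y_k\int_0^{S_k}a\,s^{a-3/2}\,ds=\frac{a}{a-1/2}\,Y_kS_k^{a-1/2}.
\]
The case $a=1$ is the first part of \eqref{e:X}. By \eqref{e:basic}, the Cauchy--Schwarz inequality, and the case $a=3/4$,
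\[
\frac{(k+1)^2}{4L}\le\Big(\sum_{j\le k}\sqrt{\Delta_jw_j}\Big)^2
\le\sum_{j\le k}\Delta_jS_j^{3/4}\,\sum_{j\le k}w_jS_j^{-3/4}\le3Y_kS_k^{1/4}\cdot4S_k^{1/4}=12X_k .
\]

We now assume that $\lambda X_k\le c_0$. Put $\delta_j=g_j^\top d_j$ and $q_j=d_j/\delta_j$. We prove by induction on $j\le k$ that
\[
(\mathrm A_j)\quad\|z\|^2\le260\,X_j\,z^\top Rz\ \text{ for all }z\in\cD_j,
\qquad\qquad(\mathrm B_j)\quad\|q_j\|^2\le2S_j .
\]
The constants below depend only on the numbers in these two statements, and $c_0$ is chosen small in terms of them.

\subsection{Accuracy of the sub-iterations}

Assume $(\mathrm A_j)$, and let $P_j$ be the orthogonal projector onto $\cD_j$. For finite $J$, let $y^i=h_j^i-h_j^{i-1}$. The optimality condition in \eqref{e:3MG} gives $\|P_j\nabla F_j(h_j^i)\|\le2\beta\|y^i\|$. The next optimality condition, $B\succeq0$ and $(\mathrm A_j)$ then give
\[
\|y^{i+1}\|\le520\,\beta X_j\|y^i\|.
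\]
This ratio is at most $1/3$, so $\|y^1\|\le2\|d_j\|$. Since $\beta^J=\nu\lambda^{J-1}$,
\[
\|P_j\nabla F_j(h_{j+1})\|\le4\beta(520\beta X_j)^{J-1}\|d_j\|=4\nu(520\lambda X_j)^{J-1}\|d_j\|\le4\nu\|d_j\|.
\]
For $J=\infty$ the left-hand side is zero. In all cases, by \eqref{e:drift},
\begin{equation}\label{e:inner}
\|P_jg_{j+1}\|\le5\nu\|d_j\|.
\end{equation}
By \eqref{e:secant} and \eqref{e:inner}, $\delta_j=d_j^\top Rd_j+O(\beta\|d_j\|^2)$. By Taylor's formula, $\Delta_j=\delta_j-\frac12d_j^\top Rd_j+O(\beta\|d_j\|^2)$. Using $(\mathrm A_j)$ again, we obtain
\begin{equation}\label{e:delta}
\delta_j=\big(1+O(\lambda X_j)\big)2\Delta_j,\qquad\Delta_j\le\delta_j\le3\Delta_j,\qquad|d_j|^2\le3\Delta_j .
\end{equation}
In particular, $q_j$ is well defined. If $(\mathrm B_j)$ also holds, then
\begin{equation}\label{e:length}
\|d_j\|\le5\Delta_j\sqrt{S_j}\le5Y_j .
\end{equation}
For $z\in\cD_0$, \eqref{e:basic} gives $\|z\|^2=w_0(g_0^\top z)^2\le2X_0|z|^2$. As $\beta X_0\le c_0$, this proves $(\mathrm A_0)$. Since $q_0=w_0g_0$, $(\mathrm B_0)$ holds too.

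\subsection{Conditioning of the next plane}

Let $j<k$, and assume $(\mathrm A_i)$ and $(\mathrm B_i)$ for $i\le j$. Define
\[
\varepsilon_i=\lambda^2\|d_i\|^2w_{i+1}+\beta\|d_i\|\sqrt{S_{i+1}} .
\]
By \eqref{e:length} and \eqref{e:X},
\begin{equation}\label{e:sum}
\sum_{i\le j}\varepsilon_i\le25\lambda^2Y_j^2S_{j+1}+5\beta\sum_{i\le j}\Big(\Delta_iS_i+Y_j\big(\sqrt{S_{i+1}}-\sqrt{S_i}\big)\Big)=O(\lambda X_{j+1}).
\end{equation}
From \eqref{e:secant} and \eqref{e:delta}, for every $z\in\RR^N$,
\begin{equation}\label{e:diff}
\big((g_j-g_{j+1})^\top z\big)^2\le4|d_j|^2|z|^2\le12\Delta_j|z|^2 .
\end{equation}
Together with \eqref{e:basic}, this shows that $\|g_{j+1}\|^2=O(L\delta_j)$. Moreover, $\|g_j\|^2\le4L\delta_j$ implies $\|g_j\|\le4L\|d_j\|$. As $d_j$ and $g_j$ belong to $\cD_j$, \eqref{e:inner} now gives
\[
t:=g_{j+1}^\top q_j=O(\varepsilon_j),\qquad t':=w_{j+1}\,g_{j+1}^\top g_j=O(\varepsilon_j).
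\]
Thus $t,t'\in[-1/2,1/2]$. Write $z\in\cD_{j+1}$ as $z=a\,w_{j+1}g_{j+1}+b\,q_j$. Then
\begin{equation}\label{e:coord}
g_{j+1}^\top z=a+tb,\qquad g_j^\top z=t'a+b,\qquad\|z\|^2\le w_{j+1}(g_{j+1}^\top z)^2+2b^2S_j .
\end{equation}
The last inequality follows by splitting $z$ along $g_{j+1}$ and $g_{j+1}^\perp$. The two equalities give
\[
(1-tt')\,b=(g_j-g_{j+1})^\top z+(1-t')\,g_{j+1}^\top z .
\]
Hence $b^2\le\big(5\sqrt{\Delta_j}+3\sqrt{\Delta_{j+1}}\big)^2|z|^2$, by \eqref{e:basic} and \eqref{e:diff}. Since $\Delta_iS_i\le X_i$, we obtain $\|z\|^2\le130X_{j+1}|z|^2$. As $130\beta X_{j+1}\le1/2$, this proves $(\mathrm A_{j+1})$. Therefore \eqref{e:inner} and \eqref{e:delta} hold at index $j+1$.

\subsection{Recursion on the directions}

The symmetry of $R$ and \eqref{e:secant} imply
\[
d_{j+1}^\top(g_j-g_{j+1})=d_j^\top g_{j+1}-d_j^\top g_{j+2}+O(\beta\|d_j\|\|d_{j+1}\|).
\]
Because $d_j\in\cD_j\cap\cD_{j+1}$, \eqref{e:inner} gives $d_j^\top g_{j+1}=O(\nu\|d_j\|^2)$ and $d_j^\top g_{j+2}=O(\beta\|d_j\|\|d_{j+1}\|)$. Dividing by $\delta_{j+1}\ge1/(4Lw_{j+1})$, we get
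\[
g_j^\top q_{j+1}=1+O\big(\varepsilon_j+\beta\|d_j\|\|q_{j+1}\|\big).
\]
Apply \eqref{e:coord} to $z=q_{j+1}$, with coefficients $a_{j+1}$ and $b_{j+1}$. Since $g_{j+1}^\top q_{j+1}=1$, we find $\|q_{j+1}\|^2\le(1+2b_{j+1}^2)S_{j+1}$, and then $b_{j+1}=1+O\big(\varepsilon_j(1+b_{j+1}^2)^{1/2}\big)$. As $\varepsilon_j$ is small,
\[
b_{j+1}=1+O(\varepsilon_j),\qquad a_{j+1}=1-tb_{j+1}=1+O(\varepsilon_j).
\]
Let $\Pi_i=b_1\cdots b_i$, with $\Pi_0=a_0=1$. By \eqref{e:sum}, $\Pi_i=1+O(\lambda X_i)$ for $i\le j+1$. Set $p_i=q_i/\Pi_i$ and $\alpha_i=a_iw_i/\Pi_i$. Then $p_0=\alpha_0g_0$, $p_{j+1}=p_j+\alpha_{j+1}g_{j+1}$, and
\[
\|p_{j+1}\|^2-\|p_j\|^2=\frac{2\alpha_{j+1}t}{\Pi_j}+\frac{\alpha_{j+1}^2}{w_{j+1}}=\big(1+O(\lambda X_{j+1})\big)w_{j+1}.
\]
Summing these increments and using \eqref{e:delta} proves \eqref{e:weights} at index $j+1$. It also proves $(\mathrm B_{j+1})$ if $c_0$ is small enough. The induction is complete.\qed

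\section{Proof of Theorem \ref{t:upper}}\label{ap:upper}

Write $\Lambda=\Lambda_k$. When Lemma \ref{l:main} applies up to index $j$, set $W_j=\sum_{i\le j}\alpha_i$. For every $z\in\RR^N$, summation by parts gives
\begin{equation}\label{e:abel}
\sum_{i\le j}\alpha_i\,g_i^\top(z-h_i)=p_j^\top(z-h_{j+1})+\sum_{i\le j}p_i^\top d_i .
\end{equation}

\subsection{Decrease over a cycle}

If $g_j=0$ for some $j<k$, take $\bar h=h_j$. Otherwise let $D=\sum_{j<k}\Delta_j=f_0-f_k$, so that $X_j\le DS_j$ for $j<k$. By \eqref{e:X}, there is a first index $l\le k-1$ with $\Lambda DS_l>c_0$. If $w_l\ge S_l/2$, then $\|g_l\|^2\le2\Lambda D/c_0$, and we take $\bar h=h_l$.

In the remaining case, $j=l-1$ is nonnegative and satisfies $c_0/2<\Lambda DS_j\le c_0$. Lemma \ref{l:main} applies at this index. As in residual smoothing \cite{ZW}, take $\bar h=W_j^{-1}\sum_{i\le j}\alpha_ih_i$. By \eqref{e:weights}, the set $\{h_0,\dots,h_{j+1}\}$ has diameter $\ell=O(D\sqrt{S_j})=O(\sqrt{D/\Lambda})$. Since $\nabla F$ is the sum of an affine map and a $\beta$-Lipschitz map,
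\[
\|\nabla F(\bar h)\|\le\|p_j\|/W_j+\beta\ell=O(\sqrt{\Lambda D}).
\]
Next, $\nabla^2F\succeq-\beta I$ gives $F(h_i)-F(\bar h)\le g_i^\top(\bar h-h_i)+\beta\ell^2/2$. Average these inequalities with the weights $\alpha_i/W_j$. Using $F(h_i)\ge F(h_0)-D$, \eqref{e:abel} and \eqref{e:weights}, we obtain
\[
F(h_0)-D-F(\bar h)\le C\big(\ell/\sqrt{S_j}+D+\beta\ell^2\big)=O(D).
\]
This proves (i).

\subsection{Rate without restart}

Let $\rho=\max_{j\le k}\|h_j-\widehat h\|$. We may assume that $f_k>2\beta\rho^2$. For $j\le k$, set $\tilde f_j=f_j-\beta\rho^2>f_j/2$. Both $2f_j$ and $g_j^\top(\widehat h-h_j)$ are within $\beta\rho^2$ of $(h_j-\widehat h)^\top R(h_j-\widehat h)$. Hence
\begin{equation}\label{e:two}
2\tilde f_j\le g_j^\top(\widehat h-h_j)\le\rho\|g_j\|.
\end{equation}
In particular, $g_j\ne0$. Let $Z_j=\max_{i\le j}\tilde f_i\sqrt{S_i}$. Then $Z_0\le\rho/2$, and $Y_j\le Z_j$ for $j<k$. Fix a small absolute constant $c_1\le c_0$. By \eqref{e:X}, there is a first index $l\le k-1$ with $\Lambda X_l>c_1$.

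For $j<l$, combine \eqref{e:two} with \eqref{e:abel} at $z=\widehat h$:
\[
2W_j\tilde f_{j+1}+2\sum_{i\le j}W_i\Delta_i=2\sum_{i\le j}\alpha_i\tilde f_i\le\rho\|p_j\|+\sum_{i\le j}p_i^\top d_i .
\]
By \eqref{e:weights}, $p_i^\top d_i=2W_i\Delta_i+O(\lambda X_i\Delta_iS_i)$. The main terms cancel, and \eqref{e:X} bounds the remainder by $O(\lambda X_j^2)$. Dividing by $\sqrt{S_j}$ gives, for $c_1$ small enough,
\[
\tilde f_{j+1}\sqrt{S_j}\le C\rho+C\lambda X_jY_j\le C\rho+Z_j/2 .
\]
Moreover, $\tilde f_{j+1}\sqrt{w_{j+1}}\le\rho/2$ by \eqref{e:two}. Induction yields $Z_l\le(2C+1)\rho$. Finally, $c_1/\Lambda<X_l\le Z_l\sqrt{S_l}$, so
\[
f_k\le2\tilde f_l\le2Z_l/\sqrt{S_l}\le2\Lambda Z_l^2/c_1 .
\]
This proves (ii).\qed

\section{Proof of Theorem \ref{t:lower}}\label{ap:lower}

For $n=1$, case (i) is the classical worst case of steepest descent, where $f_{k+1}=\big(\frac{\kappa-1}{\kappa+1}\big)^2f_k$. Let $n\ge2$. By scaling, we may assume that $L=5$. Set $\sigma=8\mu$, so that $\sigma n^2\le1/100$.

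We first build a quadratic on which CG makes $n-1$ short steps followed by a long one. We then add a small penalty that erases the memory after each long step.

\subsection{A periodic quadratic form}

Index the coordinates $h^{(i)}$ and the canonical basis $(\mathrm e_i)$ of $\RR^{2n}$ by $\mathbb Z/2n\mathbb Z$. Define two $n$-periodic sequences by
\[
\pi_0=\pi_1=1,\qquad\pi_i=1/n\quad(2\le i\le n-1),
\]
\[
l_0=1,\qquad l_i=n\quad(1\le i\le n-2),\qquad l_{n-1}=16n^2-(n-1)^2 .
\]
Let $H$ be the symmetric matrix such that
\[
h^\top Hh=\sum_i\frac1{l_i}\Big(\frac{h^{(i)}}{\sqrt{\pi_i}}-\frac{h^{(i+1)}}{\sqrt{\pi_{i+1}}}\Big)^2+\sigma\|h\|^2 .
\]
The sum is the energy of a ring of resistors $l_i$ with node potentials $h^{(i)}/\sqrt{\pi_i}$. The path $0,1,\dots,n-1$ has resistance $(n-1)^2$, and a full period has resistance $16n^2$. Since $(l_{i-1}^{-1}+l_i^{-1})/\pi_i\le2$, we have $\sigma I\preceq H\preceq5I$. Also, $H_{00}\ge1$.

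The matrix $H$ commutes with the shift $\Sigma$ by $n$ coordinates. Let $P$ be the orthogonal projector onto $E=\spn\{\mathrm e_0,\mathrm e_n\}$, and let $U_\pm=(\mathrm e_0\pm\mathrm e_n)/\sqrt2$. Define $G$ on $E$ by $G^{-1}=PH^{-1}|_E$. Then
\[
z^\top Gz=\min\{h^\top Hh:Ph=z\},
\]
and the minimum is attained at $H^{-1}Gz$. By symmetry, $GU_\pm=\gamma_\pm U_\pm$.

For $Ph=U_+$ and $Ph=U_-$, the least energies of the ring are $0$ and $1/(4n^2)$. They are attained with potentials bounded by $1/\sqrt2$, hence with $\|h\|^2\le3$. Therefore
\begin{equation}\label{e:gamma}
\sigma\le\gamma_+\le3\sigma,\qquad\frac1{4n^2}\le\gamma_-\le\frac1{4n^2}+3\sigma\le\frac1{3n^2},
\end{equation}
and $\|H^{-1}GU_\pm\|^2\le3$. These two vectors are orthogonal, so $\|H^{-1}G\|\le\sqrt3$. By transposition,
\begin{equation}\label{e:GH}
\|GPh\|\le\sqrt3\,\|Hh\|\qquad(h\in\RR^{2n}).
\end{equation}
We write $G=\gamma_0I-\gamma_1\Sigma$, where $\gamma_0=(\gamma_-+\gamma_+)/2$ and $\gamma_1=(\gamma_--\gamma_+)/2>0$.

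\subsection{Conjugate gradient iterations on the ring}

For $0\le\varphi\le\pi/6$, consider the orthonormal basis of $E$ given by
\[
u=\cos\tfrac\varphi2\,\mathrm e_0-\sin\tfrac\varphi2\,\mathrm e_n,\qquad v=\sin\tfrac\varphi2\,\mathrm e_0+\cos\tfrac\varphi2\,\mathrm e_n .
\]
It satisfies $\Sigma u=\cos\varphi\,v-\sin\varphi\,u$ and $\Sigma v=\cos\varphi\,u+\sin\varphi\,v$.

\begin{lemma}\label{l:ring}
Run CG on a quadratic with Hessian $H$, with iterates $y_j$ and negative gradients $\tilde g_j$, where $\tilde g_0=u$.
\begin{enumerate}
\item The first $n$ search spaces are orthogonal to $v$, the numbers $u^\top y_0,\dots,u^\top y_n$ increase strictly, and $\tilde g_{n-1}\perp E$.
\item $P(y_n-y_0)=su$ and $\tilde g_n=s\gamma_1\cos\varphi\;v$, where $s=(\gamma_0+\gamma_1\sin\varphi)^{-1}\in[3n^2,8n^2]$.
\item The last step $d=y_n-y_{n-1}$ satisfies $s^*:=u^\top d=d^\top Hd\ge n^2$. The number $s^*$ depends continuously on $\varphi$.
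\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cK_j=\spn\{u,\dots,H^{j-1}u\}$. Nodes $0$ and $n$ are at distance $n$ and are exchanged by $\Sigma$. Hence $PH^j|_E$ is a multiple of the identity for $j<n$, and $\cK_n\perp v$.

Next, $\Sigma$ is a polynomial of degree $n$ in $H$. This is a standard fact of Floquet theory \cite{Tes}, and we recall its proof. The transfer matrix of the recurrence $Hh=xh$ over one period has determinant $1$, and its half-trace is a polynomial of degree $n$ in $x$. If a common eigenvector of $H$ and $\Sigma$ has eigenvalues $x$ and $\pm1$, the transfer matrix has the eigenvalue $\pm1$. Its half-trace is then $\pm1$. Such eigenvectors form a basis, which proves the fact.

It follows that $\Sigma u\in\cK_{n+1}$, so $\cK_{n+1}=\cK_n\oplus\RR v$. Thus $\dim\cK_j=j$ for $j\le n+1$, the vectors $\tilde g_0,\dots,\tilde g_n$ are nonzero and orthogonal, and $\tilde g_n\in\RR v$. Each CG step $d'$ satisfies $u^\top d'=d'^\top Hd'>0$. This gives (i) and the continuity of $s^*$.

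We have $P(y_n-y_0)=su$ for some $s$, and $y_n-y_0=H^{-1}(u-\tilde g_n)$. Hence $sGu=u-\tilde g_n$. Taking inner products with $u$ and $v$ and using \eqref{e:gamma} gives (ii).

For (iii), write $x=y_{n-1}-y_0=\mathsf p(H)u$, where $\mathsf p$ is a polynomial of degree at most $n-2$. Let $y=\mathsf p(H)\mathrm e_0$. Then $x=\cos\frac\varphi2\,y-\sin\frac\varphi2\,\Sigma y$, $u^\top x=y^{(0)}$, and $y^{(n-1)}=0$. The energy along the path $0,\dots,n-1$ gives
\[
y^{(0)}=x^\top Hx\ge(1-\sin\varphi)\,y^\top Hy\ge\frac{(y^{(0)})^2}{2(n-1)^2}.
\]
Therefore $u^\top x\le2n^2$ and $s^*=s-u^\top x\ge n^2$.
\end{proof}

\subsection{The trajectory}

Set $\theta=s(\gamma_1+\gamma_0\sin\varphi)$. Then
\begin{equation}\label{e:theta}
0<1-\theta=s\gamma_+(1-\sin\varphi)\le24\sigma n^2=960\,n^2/\kappa<1/4 .
\end{equation}
For $m\in\mathbb Z$, let $u_m=\Sigma^mu$, $v_m=\Sigma^mv$, and
\[
\xi_m=\theta^m\tan\varphi,\qquad x_m=-\frac{\theta^m}{\cos\varphi}H^{-1}v_{m+1},\qquad\Phi_m(h)=\tfrac12h^\top Hh+\xi_mv_m^\top h .
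\]
We have $-\nabla\Phi_m(x_m)=\theta^mu_m$. By Lemma \ref{l:ring}, $n$ CG steps on $\Phi_m$ from $x_m$ lead to the point $h$ such that
\[
-Hh=\theta^m(s\gamma_1\cos\varphi+\tan\varphi)\,v_m=\theta^{m+1}v_m/\cos\varphi .
\]
This point is $x_{m+1}$. We call these $n$ steps \emph{run $m$}. When $\varphi=0$, all the functions $\Phi_m$ coincide, and case (i) follows from \eqref{e:theta}.

For case (ii), choose $\varphi$ such that
\begin{equation}\label{e:angle}
H_{00}\,s^*\sin\varphi=s\gamma_1\cos^2\varphi,\qquad0<\sin\varphi\le n^{-2}.
\end{equation}
This is possible by continuity. Indeed, the right-hand side lies in $(0,1]$, while the left-hand side is $0$ at $\varphi=0$ and at least $1$ when $\sin\varphi=n^{-2}$. Lemma \ref{l:ring} gives $d^\top\Sigma u=-s^*\sin\varphi$ and $d^\top H\Sigma u=(\tilde g_{n-1}-\tilde g_n)^\top\Sigma u=-s\gamma_1\cos^2\varphi$. Thus \eqref{e:angle} means that
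\begin{equation}\label{e:kill}
d^\top\big(\Sigma u-H\Sigma u/H_{00}\big)=0 .
\end{equation}
The first step of a run has stepsize $1/H_{00}$. By \eqref{e:kill}, the gradient after this step is orthogonal to the last step of the preceding run.

Let $\cD$ be the last search plane in Lemma \ref{l:ring}, and set
\[
\zeta=\frac2{n^2}\Big(\frac{20}{n^2}\Big)^{1/J},\qquad
\omega=\max_{y\in\cD\setminus\{0\}}\frac{(u^\top y)^2}{y^\top Hy},\qquad
\tau=\frac{\zeta\omega}{1+\zeta\omega},\qquad\ell_m=\tau^{J-1}s^*\theta^m .
\]
Since $n\ge K_J(L/\beta)^{J/(2J+2)}$, a large enough $K_J$ makes $\zeta n^2$ and $\zeta/\beta$ smaller than any prescribed absolute constant. As $\omega\ge s^*\ge n^2$, we then have $\tau\ge\zeta n^2/2$, and
\begin{equation}\label{e:room}
\zeta\ell_m\ge2(\zeta n^2/2)^J\theta^m=40\,n^{-2}\theta^m\ge20\,\xi_m .
\end{equation}

\subsection{The penalty}

Let $z_m=Px_m$, so that $z_{m+1}=z_m+s\theta^mu_m$. Let $\Gamma_m$ be the segment $[z_m,z_{m+1}-\ell_mu_m]$. For $z\in E$, define
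\[
t_m(z)=v_m^\top(z-z_m),\qquad V_m=\frac3\zeta\sum_{i\ge m}\xi_i^2,\qquad
Q_m(z)=V_m+\xi_mt_m(z)+\frac\zeta2t_m(z)^2 .
\]
Note that $\inf Q_m>0$.

\begin{lemma}\label{l:penalty}
There is a $C^\infty$ function $\phi\colon E\to[0,\infty)$ such that $\phi(0)=0$ and
\begin{enumerate}
\item for $0\le m\le M$, $\phi\le Q_m$ on $E$, with equality near $\Gamma_m$;
\item $\|\nabla^2\phi(z)\|\le C\zeta$ and $\|\nabla\phi(z)\|\le C\zeta n^2\|Gz\|$ for every $z\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the coordinates $z=-aU_++bU_-$, and let $(a_m,b_m)$ be those of $z_m$. Since $Gz_m=-\theta^mv_{m+1}/\cos\varphi$,
\begin{equation}\label{e:ab}
a_m=\theta^ma_0\ge\frac{\theta^m}{\sqrt2\,\gamma_+},\qquad|b_m|=O(n^2\theta^m),\qquad\frac{|b_m|}{a_m}\le\frac{\gamma_+}{\gamma_-}<\frac12 .
\end{equation}
Choose $m_-$ and $m_+$ with $a_{m_-}>2a_0$ and $2a_{m_+}<a_{M+1}$. The indices $j$ and $m$ now range over $[m_-,m_+]$.

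\emph{Envelope.} Following the convex envelope method for smooth extension \cite{ALM}, let $\psi=\min_jQ_j+\frac\zeta2\|\cdot\|^2$ and $\phi_0=\operatorname{conv}\psi-\frac\zeta2\|\cdot\|^2$. The inequality $\psi(z+y)+\psi(z-y)\le2\psi(z)+2\zeta\|y\|^2$ passes to the convex envelope by taking convex combinations in $z$. Thus $\phi_0+\frac\zeta2\|\cdot\|^2$ is convex and $\phi_0-\frac\zeta2\|\cdot\|^2$ is concave. Moreover,
\[
0<\min_j\inf Q_j\le\phi_0\le\min_jQ_j .
\]

\emph{Contact.} We have $\phi_0(z)=Q_m(z)$ as soon as the paraboloid
\[
\Omega_z(y)=Q_m(z)+\nabla Q_m(z)^\top(y-z)-\tfrac\zeta2\|y-z\|^2
\]
lies below every $Q_j$, because $\Omega_z+\frac\zeta2\|\cdot\|^2$ is then an affine minorant of $\psi$. It always lies below $Q_m$. For $j\ne m$, the minimum of $Q_j-\Omega_z$ is continuous in $z$. To obtain contact near $\Gamma_m$, it is enough to prove that this minimum is positive for $z\in\Gamma_m$. For such $z$,
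\[
\Omega_z(y)\le V_m+\frac{\xi_m^2}\zeta-\frac\zeta4\|y-z\|^2,\qquad Q_j(y)\ge V_j-\frac{\xi_j^2}\zeta+\frac\zeta4t_j(y)^2,
\]
and hence
\begin{equation}\label{e:gap}
Q_j-\Omega_z\ge V_j-V_m-\frac{\xi_j^2+\xi_m^2}\zeta+\frac\zeta8t_j(z)^2 .
\end{equation}
If $j<m$, the right-hand side is positive, because $V_j-V_m\ge3\xi_j^2/\zeta$.

If $j>m$, then $z_j-z=\sum_{i=m}^{j-1}s_iu_i$ with $s_i\ge\ell_i$. The product $v_j^\top u_i$ is $\cos\varphi$ when $j-i$ is odd, and $0$ otherwise. Since $\ell_i\le\frac43\ell_{i+1}$, \eqref{e:room} gives
\[
|t_j(z)|\ge\frac13\sum_{i=m}^{j-1}\ell_i\ge\frac{20\,\Xi}{3\zeta},\qquad\text{where }\Xi=\sum_{i=m}^{j-1}\xi_i .
\]
The right-hand side of \eqref{e:gap} is then at least $(\frac{400}{72}-5)\,\Xi^2/\zeta>0$.

\emph{Smoothing.} Convolution with a smooth radial probability density adds the same constant to every $Q_m$. Convolve $\phi_0$ with such a density of sufficiently small support, and subtract this constant. The result $\phi_1$ is smooth and nonnegative, and $\|\nabla^2\phi_1\|\le\zeta$. It lies below each $Q_m$, with equality near $\Gamma_m$.

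\emph{Cutoff.} Suppose that $a_{m+1}\le a\le a_m$. By \eqref{e:gamma} and \eqref{e:ab}, $\theta^m\le2\|Gz\|$ and $|b|\le4n^2\|Gz\|$. Since $a_m-a_{m+1}\le s\theta^m$ and $\xi_m\le\zeta s\theta^m$, we get
\[
\|z-z_m\|=O(n^2\|Gz\|),\qquad\xi_m=O(\zeta n^2\|Gz\|).
\]
Also $(1-\theta)a_m=s\theta^mU_+^\top u\ge s\theta^m/2$, so $V_m\le6\zeta s\theta^ma_m=O(\zeta n^2\|Gz\|\|z\|)$. Now use $\nabla\phi_1(z_m)=\xi_mv_m$, $0\le\phi_1\le Q_m$, and $n^2\|Gz\|\le\|z\|$. On the whole strip $a_{m_+}\le a\le a_{m_-}$, they give
\[
\|\nabla\phi_1(z)\|=O(\zeta n^2\|Gz\|),\qquad\phi_1(z)=O(\zeta n^2\|Gz\|\|z\|).
\]
Let $\chi\colon E\to[0,1]$ be smooth, supported in $\{a_{m_+}\le a\le a_{m_-},\ |b|\le a\}$, and equal to $1$ on $\{2a_{m_+}\le a\le a_{m_-}/2,\ |b|\le a/2\}$. A product of fixed cutoffs in $a/a_{m_+}$, $a/a_{m_-}$ and $b/a$ does this with $\|\nabla^i\chi(z)\|=O(\|z\|^{-i})$ for $i=1,2$. By \eqref{e:ab}, $\chi=1$ near $\Gamma_0,\dots,\Gamma_M$. The function $\phi=\chi\phi_1$ has the required properties.
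\end{proof}

\subsection{Verification}

Take $R=H$, $r=0$, $\Psi=\phi\circ P$ and $h_0=x_0$. For $K_J$ large enough, Lemma \ref{l:penalty} gives $\|\nabla^2\Psi\|\le\beta/2$ and $\|\nabla\phi(z)\|\le\|Gz\|/4$, and we also have $\zeta\le\beta/2$. By integration, $\phi(z)\le\|Gz\|\|z\|/8$. Then \eqref{e:GH} yields
\[
\|\nabla F(h)\|\ge\tfrac12\|Hh\|,\qquad0\le F(h)\le\|Hh\|\|h\|\le\|Hh\|^2/\sigma .
\]
Thus $\min F=0$, and Assumption \ref{a:2} holds with $\mu=\sigma/8$.

The matrix $B=\frac\beta2I$ gives a global majorant at every point. If $Ph\in\Gamma_m$ with $0\le m\le M$, then $\nabla F(h)=\nabla\Phi_m(h)$. By Lemma \ref{l:penalty}(i), both $\zeta v_mv_m^\top$ and the larger matrix $\zeta P$ give global majorants at such a point. We use them at the points specified below, and $\frac\beta2I$ elsewhere. These points are distinct, because the segments $\Gamma_m$ are disjoint and each move along a segment is strictly forward. We check that 3MG reproduces run $m$, for $0\le m<M$.

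\emph{First step.} Take $B(x_m)=\zeta v_mv_m^\top$, which annihilates the gradient direction $u_m$. The first CG step then satisfies the optimality condition of the surrogate along $u_m$. By \eqref{e:kill}, it also satisfies it along the memory direction, if there is one. It is therefore the MM step, with or without a restart.

\emph{Steps $2$ to $n-1$.} Take again $B=\zeta v_mv_m^\top$. The search plane is orthogonal to $v_m$, so the MM step is the CG step. Each of the first $n-1$ steps ends at a point that projects into $\Gamma_m$, where $\nabla F$ is orthogonal to the current search space. The remaining sub-iterations therefore do not move.

\emph{Step $n$.} Take $B=\zeta P$ for the first $J-1$ sub-iterations. On the search plane, its quadratic form is that of $\zeta u_mu_m^\top$, and $\Phi_m$ is minimal at $x_{m+1}$. By the Sherman--Morrison formula, each of these sub-iterations multiplies $u_m^\top(x_{m+1}-h)$ by $\tau$. This quantity goes from $s^*\theta^m$ to $\ell_m$, so the projections remain in $\Gamma_m$. For the last sub-iteration, take $B=\zeta v_mv_m^\top$. It ends at $x_{m+1}$.

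Hence $h_{mn}=x_m$ for $0\le m\le M$, and
\[
f_{mn}=\tfrac12x_m^\top Hx_m+V_m=\theta^{2m}f_0 .
\]
With \eqref{e:theta}, this proves \eqref{e:lower}.

Finally, if $\beta\le\mu$, replace $(R,\Psi,B)$ by $\big(R-\frac\beta2I,\ \Psi+\frac\beta4\|\cdot\|^2,\ B+\frac\beta2I\big)$. The function $F$ and its majorants are unchanged, Assumption \ref{a:1} still holds, the penalty is convex, and $R\succeq\mu I$.\qed

\section{Proof of Proposition \ref{p:norestart}}\label{ap:norestart}

By decreasing $\beta$, we may assume that $\beta\le\mu$. Let $H=\operatorname{diag}(2\mu,2\mu,L)$. Let $a=\cos\varphi\in(3/4,1)$ solve $1-a=4a^2/\kappa$, and set $\theta=2a-1\ge1-8/\kappa$. For $k\ge1$, define
\[
g_k=\theta^k\big(\cos k\varphi,\ \sin k\varphi,\ (-1)^k\sqrt a\big)^\top,\qquad h_k=-H^{-1}g_k .
\]
Then $g_{k+1}\perp g_k$ and
\[
\frac{g_{k+1}^\top d_k}{\theta^{2k+1}}=-\frac{g_{k+2}^\top d_k}{\theta^{2k+2}}=\frac{1-a}{2\mu}-\frac{2a^2}L=0 .
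\]
For $k\ge2$, it follows that $\spn\{g_k,d_{k-1}\}=g_{k+1}^\perp$, and this plane contains $d_k$. So $(h_k)$ follows the memory gradient recursion for $\frac12h^\top Hh$. It remains to enter this orbit.

Choose $e$ in the plane of the first two coordinates, with $g_2^\top e=0$ and $g_1^\top e>0$. Let $\psi$ be smooth and concave, with $\psi=0$ on $[-1,\infty)$, $\psi'=1$ near $-\infty$, and $|\psi''|\le\beta/\|g_1\|^2$. Set
\[
R=H-\beta I,\qquad r=0,\qquad\Psi(h)=\tfrac\beta2\|h\|^2+\psi\big(g_1^\top(h-h_1)\big),\qquad B=\beta I .
\]
This problem has the stated properties, and its majorants have Hessian $H$. For $h_0=h_1-te$ with $t$ large, $\nabla F(h_0)=-2\mu te$. The first iteration therefore ends at $h_1$, and $\cD_1=\spn\{g_1,e\}=g_2^\perp$.

By the Cauchy--Schwarz inequality for $H^{-1}$, $g_1^\top(h_k-h_1)\ge0$ for all $k\ge1$. Thus $F(h)=\frac12h^\top Hh$ near these points and near the minimizer $0$. The algorithm follows the orbit, and $f_{k+1}=\theta^2f_k$ for $k\ge1$.\qed

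\section{Proof of Proposition \ref{p:online}}\label{ap:online}

Let $F_k$ be the function used at iteration $k$. Shift the indices so that the cycle starts at $0$, and let $\eta=\max_{0\le k\le T}\eta_k$. For late cycles, $\eta\le\min\{\beta,\mu/2\}$. The functions $F_k$ then satisfy Assumption \ref{a:1} with the common matrix $R-\eta I$ and the parameters $(3L,3\beta)$. Below, $K$ denotes problem-dependent constants.

Each $F_k$ is $\mu/2$-strongly convex with a $3L$-Lipschitz gradient, and its minimizer is within $K\eta$ of $\widehat h$. Since $F_k(h_{k+1})\le F_k(h_k)$ and $T$ is fixed,
\begin{equation}\label{e:stab}
\|h_k-\widehat h\|\le K(\sqrt{f_0}+\eta)\qquad(0\le k\le T).
\end{equation}
Fix a small problem-dependent $\epsilon\in(0,1)$, and consider the cycles with $\eta\le\epsilon$. If $\epsilon\sqrt{f_0}\le\eta$, then \eqref{e:stab} gives $f_T\le K\eta^2/\epsilon^2$, as required.

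Suppose now that $\eta<\epsilon\sqrt{f_0}$. On the convex hull of $h_0,\dots,h_T$, we have $\|\nabla F_k-\nabla F\|\le K\epsilon\sqrt{f_0}$, with $K$ independent of $\epsilon$. Consequently, the nonnegative numbers $\Delta_k=F_k(h_k)-F_k(h_{k+1})$ satisfy
\begin{equation}\label{e:approx}
|\Delta_k-(f_k-f_{k+1})|\le K\epsilon f_0 .
\end{equation}
If $f_k\le f_0/2$ for some $k\le T$, then $f_T\le3f_0/4$ for $\epsilon$ small. This suffices, since $T/\cN_J\le2$.

Otherwise, $\|g_k\|\ge\sqrt{\mu f_0}/2$ throughout the cycle, where $g_k=-\nabla F_k(h_k)$. By descent and convexity, $\|g_k\|^2/(12L)\le\Delta_k\le\|g_k\|\|d_k\|$. Hence $\|d_k\|\ge\sqrt{\mu f_0}/(24L)$, and \eqref{e:drift} holds for $\epsilon$ small. Lemma \ref{l:main} thus applies.

Repeat the proof of Theorem \ref{t:upper}(i) with $D=\sum_{k<T}\Delta_k$. The identities $g_i=-\nabla F(h_i)$ now hold within $K\epsilon\sqrt{f_0}$. By \eqref{e:approx}, the relations $F(h_i)\ge F(h_0)-D$ and $D=f_0-f_T$ hold within $K\epsilon f_0$. Using \eqref{e:stab}, we obtain
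\[
\|\nabla F(\bar h)\|^2\le C\Lambda_TD+K\epsilon f_0,\qquad F(h_0)-F(\bar h)\le CD+K\epsilon f_0 .
\]
As in Corollary \ref{c:rate}, it follows that
\[
f_0\le C(1+\Lambda_T/\mu)(f_0-f_T)+K\epsilon f_0 .
\]
Choosing $\epsilon$ such that $K\epsilon\le1/2$ completes the proof.\qed

\end{document}
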